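# Tight Bounds on the Seller's Best Equilibrium Payoff in Machine Learning Model Trading with Heterogeneous Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Huang, Yang and Fan study a market in which a seller may deliver a worse machine learning (ML) model than the one ordered, and the buyer may pay to test it. They find that accurate, cheap tests bring the seller's payoff up to the complete-information benchmark, and that protecting order information helps nobody. We determine how far these findings extend to heterogeneous buyers. The seller offers $N$ models at common prices, knows each buyer's utilities, and never delivers above the order. Her best equilibrium payoff is at most $2N-2$ times the benchmark. In the limit of perfect and free tests, it is at least $2/(N+1)$ times the benchmark. Both constants are optimal for every $N\ge2$. When buyers' utilities are proportional to one another, the worst-case limiting fraction is $\Theta(1/\log N)$. Finally, with mixed strategies and good tests, order information protection can multiply the seller's payoff by almost $(N+1)/2$ and the buyers' total payoff by an arbitrarily large factor.

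## I. Introduction

A buyer cannot judge an ML model by looking at it, so a seller may be tempted to substitute a cheaper one. Li, Huang, Yang and Fan [1] analyze a remedy in which the buyer tests the delivered model before paying. For a single buyer, they conclude that information asymmetry hurts both parties and that better tests remove the damage. For heterogeneous buyers, they treat two models, report payoffs close to the complete-information benchmark, and leave larger model sets open.

Their heterogeneous market has a distinctive feature: prices are common to all buyers, but delivery is personal. A test deters only those substitutions that the buyer would reject. Even under excellent tests, the seller can therefore give each buyer the cheapest model that is worth the price to him. This saves her money, which raises a first question.

**Question 1.** *By how much can the seller's payoff exceed the benchmark?*

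The same freedom can hurt her. A buyer who values even a basic model highly cannot credibly reject it. He expects to be deceived, so he does not pay for an upgrade.

**Question 2.** *How much of the benchmark can better verification guarantee?*

Order information protection (OIP) makes the seller fix her deliveries in advance, so that she cannot tailor them to the buyer.

**Question 3.** *How much can OIP help the two sides?*

We answer these questions for the seller's best equilibrium in the game of Section III.

- *Largest Gain:* The ratio to the benchmark is at most $2N-2$ for every test size and cost, and this constant is optimal (Theorem 1). The ratio exceeds one even in the uniform market of [1], once utilities range widely and tests are good (Section IX).
- *Largest Loss:* As tests become perfect and free, the seller secures a fraction $2/(N+1)$ of the benchmark. No choice of test size and cost guarantees more (Theorem 2).
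- *Value of Protection:* With good tests and mixed strategies, OIP can benefit the seller by a factor of almost $(N+1)/2$, and the buyers in total by an unbounded factor (Theorem 3).
- *Proportional Utilities:* If buyers differ only by a scale factor, the limiting guarantee is of order $1/\log N$, and this order is optimal (Theorem 4).

## II. Related Work

The closest work is [1], whose game we use. Recent studies of data of unknown quality consider free samples [2] and procurement with statistical verification [3].

Two economic ideas behind our results are older. Fong [4] showed that an expert who posts uniform prices may cheat selected customers as a substitute for price discrimination. That informed customers can discipline quality for uninformed ones is familiar from work such as Chan and Leland [5]. Our benchmark is versioning in the sense of Mussa and Rosen [6].

Worst-case comparisons are known for third-degree price discrimination against uniform pricing [7], [8], and for gains from trade in lemons markets with exogenous quality [9]. *Here the seller chooses quality after the order, and we compare her payoff with what she would earn if she could commit to it. We know of no earlier bounds on this ratio.*

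We borrow several tools. Uniform-price bounds and geometrically spaced buyer types are standard in algorithmic pricing, e.g., [10]. We also use a price perturbation attributed to Nisan (see [11]), Myerson's payment identity [12], and the decomposition of a product line into upgrades [13].

Section III defines the game, and Sections IV–VI analyze it backward. Sections VII–IX treat OIP, proportional utilities and the uniform market. Proofs of the propositions and theorems are in the Appendix.

## III. System Model

### A. Trading Process

There are $N\ge2$ models $M_1,\dots,M_N$, with accuracies $0<\alpha_1<\dots<\alpha_N<1$ and costs $0<C_1<\dots<C_N$. A buyer's *type* is his utility vector $U$, with $0\le U_1\le\dots\le U_N$. A *market* consists of the models and a type distribution of bounded support. A test uses $T\ge1$ samples and costs $c>0$.

- **Stage 1:** The seller (she) posts a list $0\le p_1\le\dots\le p_N$.
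- **Stage 2:** Each buyer (he) places an order $r\in\{1,\dots,N\}$ or leaves with payoff zero.
- **Stage 3:** Knowing $U$ and $r$, the seller delivers some $M_s$ with $s\le r$. Simultaneously, the buyer either accepts without testing, or pays $c$ and chooses a threshold $\theta\in\{0,\dots,T+1\}$. In the latter case he accepts when a $\mathrm{Binomial}(T,\alpha_s)$ score is at least $\theta$.

The analysis in [1] takes it that the seller never delivers above the order. We make this a rule of the game.

### B. Payoffs

If $M_s$ is accepted with probability $\delta_s$, the seller receives $\delta_s(p_r-C_s)$. The buyer receives $\delta_s(U_s-p_r)$, less $c$ if he tests.

An *equilibrium* for a list specifies, measurably in $U$, a mixed Nash equilibrium of every Stage 3 game and an optimal Stage 2 decision. Let $\Pi(T,c)$ be the supremum of the seller's expected payoff over lists and equilibria, and put
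$$\Pi^*=\liminf_{T\to\infty,\;c\to0}\Pi(T,c).$$

The *benchmark* $\Pi^{\rm CI}$ is her supremum payoff over lists when $s=r$ is enforced and ties are broken in her favor. For $N=2$, our game is the one behind Problem 3 of [1].

## IV. Delivery and Verification in Stage 3

Fix a type $U$ and an order $r$ with price $p$. In a Nash equilibrium, let $b$ be the buyer's payoff and $h$ the highest index in the seller's support.

**Proposition 1.** *For all $T$ and $c$:*

*(a) $U_1-p\le b\le(U_h-p)^+$, and $b<0$ if $U_h<p$.*

*(b) The seller earns at most $(p-C_h)^+$, and at least zero if $p\ge C_1$.*

*(c) If $p\le U_1$, the buyer does not test and receives $M_1$.*

*(d) If $p\ge U_1+c$, there is a no-trade equilibrium with $b=-c$.*

Good tests support delivery of the least acceptable model. For use with OIP, we allow a share $1-\varphi$ of the deliveries to go to other buyers who always accept. The ordinary game has $\varphi=1$.

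**Proposition 2.** *Let $2\le n\le r$, $U_{n-1}<p<U_n$ and $C_n<p$. Let $\varphi\in(0,1]$ satisfy $(1-\varphi)(p-C_1)<p-C_n$. As $T\to\infty$ and $c\to0$, there are Nash equilibria in which $M_n$ is delivered with probability tending to one. The buyer's payoff tends to $U_n-p$ and the seller's to $p-C_n$.*

The delivered model depends on the price and may lie strictly between $M_1$ and $M_r$. Thus the reduction to $\{M_1,M_r\}$ in Proposition 2 of [1] can fail for good tests when $N\ge3$, and we do not use it.

A converse holds when accuracy gains diminish, in the sense that the Bernoulli relative entropies satisfy
$$\mathrm{KL}(\alpha_n\|\alpha_{n+1})<\mathrm{KL}(\alpha_n\|\alpha_{n-1})\qquad(1<n<N).\tag{1}$$
The five CIFAR-10 models of [1] satisfy (1). We need it only in Theorem 4(b).

**Proposition 3.** *Assume (1), and fix $U$ and $b_0>0$. There is $T_0$ such that, for all $T\ge T_0$, all $c$ and $r$, and all $p>\max\{C_1,U_1\}$, every Nash equilibrium with $b\ge b_0$ has $h\ge2$ and $b<U_h-U_{h-1}$.*

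## V. The Order Decision in Stage 2

For a price $q$, define
$$g(U,q)=\max\big(\{0\}\cup\{q-C_n:U_n\ge q\}\big).$$
Call order $r$ *viable* for $U$ if the least $n$ with $U_n\ge p_r$ exists and satisfies $n\le r$ and $C_n<p_r$. Its *rent* is then $U_n-p_r$, and its *margin* is $p_r-C_n$. Call a list *generic* if $p_1>C_1$ and almost surely no utility equals a price.

**Proposition 4.** *Fix a generic list. For each type, measurably declare any subset of the orders with $p_r>U_1$ closed. Among his remaining viable orders of largest rent, let $G(U)$ be the least margin, with $G(U)=0$ if none remains. Then $\Pi^*\ge\mathbb E\,G(U)$. Moreover,*
$$\Pi^*\ge\mathbb E\,g(U,q)\quad\text{for every }q.\tag{2}$$

Closing an order means playing its no-trade equilibrium. We close viable orders only for $N\ge3$, and only in Theorem 1(b) and for one group of buyers in Theorem 2(a).

## VI. The Optimal Seller Payoff in Stage 1

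### A. The Largest Gain

**Theorem 1.** *(a) In every market, $\Pi(T,c)\le(2N-2)\Pi^{\rm CI}$ for all $T$ and $c$.*

*(b) For every $\varepsilon>0$, there are costs and finitely many types such that, whatever the accuracies, $\Pi^{\rm CI}>0$ and $\Pi^*\ge(2N-2-\varepsilon)\Pi^{\rm CI}$.*

Deception lets the seller pair one model's price with another's cost. This creates about $N^2/2$ margins, but all are sums of just $2N-2$ numbers. Because the accuracies in (b) are arbitrary, the models may lie on a power-law learning curve.

Closing orders accounts for at most one unit of the constant.

**Proposition 5.** *For $N\ge3$ and $\varepsilon>0$, some market with $\Pi^{\rm CI}>0$ has a generic list for which $\mathbb E\,G\ge(2N-3-\varepsilon)\Pi^{\rm CI}$ with no order closed.*

### B. The Largest Loss

**Theorem 2.** *(a) In every market, $\Pi^*\ge\frac{2}{N+1}\Pi^{\rm CI}$.*

*(b) For any accuracies, costs and $\varepsilon>0$, there is a market with $N$ types in which $\Pi^{\rm CI}>0$ and*
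$$\Pi(T,c)\le\Big(\frac2{N+1}+\varepsilon\Big)\Pi^{\rm CI}\quad\text{for all }T\text{ and }c.$$

The buyers in (b) would knowingly accept the worst model at the prices the seller wants to charge, so more test data cannot help. For two models, the extreme values of $\Pi^*/\Pi^{\rm CI}$ are $2/3$ and $2$.

## VII. Trading with Order Information Protection

Under OIP, the seller picks one delivery distribution on $\{1,\dots,r\}$ for each order $r$, common to all types. Buyers simultaneously choose orders and tests. Let $\Pi^{\rm OIP}(T,c)$ be her supremum payoff over lists and mixed Bayesian Nash equilibria.

**Theorem 3.** *(a) In every market, $\Pi^{\rm OIP}(T,c)\le N\Pi^*$ for all $T$ and $c$.*

*(b) For any accuracies, costs and $\varepsilon>0$, there are a market and $\sigma>0$ such that the following hold for all large $T$ and small $c$.*

- *$\Pi(T,c)>0$ and $\Pi^{\rm OIP}(T,c)\ge\big(\frac{N+1}2-\varepsilon\big)\Pi(T,c)$.*
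- *Take any list and equilibrium in each regime that bring the seller within $\sigma$ of her supremum. The buyers' total payoff with OIP is positive and at least $1/\varepsilon$ times their total payoff without it.*

A small group that tests at random protects everyone who places the same order. The negative conclusion about OIP in [1] rests on the buyer never testing. It does not survive once mixed strategies, which [1] uses without OIP, are also allowed with it.

## VIII. Pricing for Proportional Utilities

Suppose that $U_n=tu_n$, where $0<u_1<\dots<u_N$ are fixed and only $t\ge0$ varies, as in [6].

**Theorem 4.** *(a) In every such market,*
$$\Pi^*\ge\frac{\Pi^{\rm CI}}{128\log_2(16N)}.$$

*(b) For any accuracies satisfying (1), there is such a market with $\Pi^{\rm CI}>0$ and $\Pi(T,c)\le\Pi^{\rm CI}/\ln(N+1)$ for all large $T$ and all $c$.*

Part (a) needs no regularity of costs or types, and does not depend on the range of utilities. Its proof uses a sparse random list, so that cheaper orders rarely tempt a buyer.

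## IX. The Uniform Market

The experiments in [1] use two models with $(U_1,U_2)$ uniform on $0\le U_1\le U_2\le\bar U$. We show that
$$\liminf_{\bar U\to\infty}\,(\Pi^*-\Pi^{\rm CI})\ge(1-1/\sqrt3)^2(C_2-C_1)>0.\tag{3}$$

Write $p_2=x\bar U$ and $p_1=(x-d)\bar U$, with $0\le d\le x\le1$. Under complete information, a mass $1-x^2+d^2$ buys, of which $2d(1-x)+d^2$ buys $M_1$. Revenue divided by $\bar U$ is therefore
$$x-x^3+d^2(3x-2-d).$$
For $x\le2/3$, the last term is negative unless $d=0$. For $y=3x-2\in[0,1]$, it is at most $4y^3/27$, so the total is at most $(10-3y-6y^2+3y^3)/27\le10/27$.

The unique maximizer is thus $(x,d)=(1/\sqrt3,0)$, with value $2/(3\sqrt3)>10/27$. By compactness, the profit-maximizing pairs converge to it as $\bar U\to\infty$. Hence
$$\Pi^{\rm CI}\le\frac{2\bar U}{3\sqrt3}-\frac23C_2+o(1).$$
At the single price $q=\bar U/\sqrt3$, the bound (2) gives the same two leading terms. It also saves $C_2-C_1$ on the mass $(1-1/\sqrt3)^2$ of buyers with $U_1\ge q$. This proves (3).

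## X. Conclusion

With heterogeneous buyers, perfect verification does not reproduce complete information, because it does not commit the seller to a quality. In the limit, her best equilibrium payoff lies between $2/(N+1)$ and $2N-2$ times the benchmark, and neither constant can be improved. Her largest limiting gain from OIP lies between $(N+1)/2$ and $N$. We have not determined that constant exactly.

## Appendix

In the constructions, $K$ is a large integer and masses are left unnormalized, which does not affect ratios. Constants in $O(1/K)$ depend only on $N$ and on any costs fixed in advance.

### A. Proofs of Propositions 1–4

**Proposition 1.** Accepting without a test yields at least $U_1-p$, and no accepted model yields more than $U_h-p$. If $U_h<p$, the buyer either pays for a test or accepts at a loss. This gives (a).

The seller's payoff equals her payoff from $M_h$ and is at least her payoff from $M_1$, which gives (b).

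If $p\le U_1$, testing is strictly dominated, so the seller chooses her cheapest model. This gives (c). For (d), let her deliver $M_1$, and let him test with $\theta=T+1$. ∎

For the next two proofs, let $\mu$ be the seller's mixed strategy and $P_i(k)$ the probability of score $k$ under $M_i$. Threshold $\theta$ gives the buyer $\sum_{k\ge\theta}\Psi(k)-c$, where
$$\Psi(k)=\sum_i\mu_iP_i(k)(U_i-p).$$
For $i<j$, the function $f_{ij}(\beta)=\mathrm{KL}(\beta\|\alpha_i)-\mathrm{KL}(\beta\|\alpha_j)$ is affine and increasing, and
$$P_i(k)/P_j(k)=e^{-Tf_{ij}(k/T)}.\tag{4}$$

**Proposition 2.** Since $f_{in}(\alpha_n)>0$, we can choose $\beta\in(\alpha_{n-1},\alpha_n)$ with $f_{in}(\beta)>0$ for all $i<n$. Put $\bar\theta=\lceil\beta T\rceil$. Take any Nash equilibrium of the finite game in which thresholds above $\bar\theta$ are forbidden.

Every permitted strategy accepts $M_n$ with probability $1-o(1)$. So the seller earns at least $p-C_n-o(1)$ and eventually uses no model above $n$. Each model $i$ that she uses satisfies
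$$(1-\varphi+\varphi\delta_i)(p-C_1)\ge p-C_n-o(1).$$
The condition on $\varphi$ then gives $\delta_i\ge\kappa$ for a constant $\kappa>0$.

Threshold $\bar\theta$ accepts each model below $n$ with probability $o(1)$. Comparing with that threshold,
$$\mu_n(U_n-p)-o(1)\le b\le\mu_n(U_n-p)-\kappa(1-\mu_n)(p-U_{n-1}).$$
Thus $\mu_n\to1$ and $b\to U_n-p$. Since $M_n$ is in the seller's support, her payoff tends to $p-C_n$.

Finally, (4) gives $\Psi(k)>0$ for all $k\ge\bar\theta$. The forbidden thresholds are therefore worse than $\bar\theta$, and the profile is an equilibrium of the full game. ∎

**Proposition 3.** Since $b>0$, we have $U_1<p<U_h$, so $h\ge2$. Also $\delta_1>0$, so the seller's payoff is positive and hence at most $p-C_h$. It follows that no model below $h$ can be accepted with probability $1-o(1)$, since it would earn her more. Here and below, $o(1)$ is uniform in $p$, $r$ and $c$.

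Some $j$ has $\mu_j(U_j-p)\ge b_0/N$. The negative terms of $\Psi$ have indices below $j$, and $|U_i-p|\le U_N$. Choose $\beta$ slightly below $\alpha_j$. By (4), $\Psi(k)>0$ for all $k\ge\beta T$ once $T$ is large. The buyer then uses no threshold above $\lceil\beta T\rceil$, so he accepts $M_j$ with probability $1-o(1)$. Hence $j=h$.

Suppose that $U_{h-1}\ge p$. Then $h\ge3$, and the negative terms have $i\le h-2$. For these, (1) gives $f_{ih}(\alpha_{h-1})>0$. The same argument now works with $\beta$ slightly below $\alpha_{h-1}$. It shows that $M_{h-1}$ is accepted with probability $1-o(1)$, a contradiction. Therefore $b\le U_h-p<U_h-U_{h-1}$. ∎

**Proposition 4.** Fix a type with no utility equal to a price. At each viable order that is not closed, use Proposition 1(c) or Proposition 2. Every other order has $p_r>U_1$, and there we use Proposition 1(d). For large $T$ and small $c$, the buyer places an unclosed viable order of largest rent. The seller's payoff from him has lower limit at least $G(U)$.

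To select for all types at a given $(T,c)$, take in each game an equilibrium whose payoffs are nearest to the target. The target is (rent, margin) at unclosed viable orders and $(-c,0)$ elsewhere. The equilibrium correspondence has compact values and a closed graph, so the selection can be made measurable. The seller's payoffs are nonnegative by Proposition 1(b), and Fatou's lemma gives $\Pi^*\ge\mathbb E\,G$.

For (2), we may assume $q>C_1$. Set all prices equal to a generic $q'<q$. Then $G(U)=g(U,q')\ge g(U,q)-(q-q')$. Let $q'\uparrow q$. ∎

### B. Proofs of Theorem 1 and Proposition 5

**Theorem 1(a).** Put $S(U)=\max_n(U_n-C_n)^+$. Pricing every model at cost plus $d$ shows that
$$d\Pr[S(U)\ge d]\le\Pi^{\rm CI}\qquad(d\ge0).\tag{5}$$

Fix a list and an equilibrium. Let $d_0=(p_1-C_1)^+$. Sort the numbers $C_2,\dots,C_N,p_2,\dots,p_N$, and let $d_1,\dots,d_{2N-3}$ be the gaps between neighbors.

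A buyer who orders $r$ has $U_h\ge p_r$ by Proposition 1(a). The seller earns at most $X=(p_r-C_h)^+\le S(U)$ from him. There are two cases.

- If $h=1$, the buyer gets at most $U_1-p_r$, whereas order 1 gives at least $U_1-p_1$. So $p_r=p_1$ and $X=d_0$.
- If $h\ge2$, then $r\ge2$, and $X$ is a possibly empty sum of consecutive gaps.

Put $X=0$ for buyers who leave. Then $X=\sum_{i=0}^{2N-3}d_i\mathbf 1_{A_i}$ for suitable events $A_i$, and $S(U)\ge X\ge d_i$ on $A_i$. By (5), $\mathbb EX\le(2N-2)\Pi^{\rm CI}$. ∎

**Theorem 1(b).** Set $C_1=K$ and $p_1=p_2$, where
$$C_n=K^{2N+1}+K^{2n},\qquad p_n=C_n+K^{2n-1}\qquad(n\ge2).$$
Let
$$\mathcal P=\{(n,n):2\le n\le N\}\cup\{(r,2):3\le r\le N\}.$$
For each $(r,n)\in\mathcal P\cup\{(1,1)\}$, put $m=p_r-C_n$ and create a type of mass $1/m$ with
$$U_i=C_i+m+1\qquad(1\le i\le N).$$
Up to factors $1+O(1/K)$, the $2N-2$ values of $m$ are distinct powers of $K$. The list is generic, because prices are multiples of $K$ and utilities are not.

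For type $(r,n)\in\mathcal P$, order $r$ is viable with margin $m$. All prices exceed his $U_1$, so we may close his other orders. For type $(1,1)$, close the orders above 2. He then buys $M_1$ at margin $m$. Proposition 4 gives $\Pi^*\ge2N-2$.

Under complete information, $U_i-C_i$ does not depend on $i$. All purchasers therefore pay the lowest posted markup $d$, and only types with $m+1\ge d$ buy. Since the masses decrease geometrically, $\Pi^{\rm CI}=1+O(1/K)$. ∎

**Proposition 5.** Set $C_n=K^{2n}$ and $p_n=C_n+K^{2n-1}$ for all $n$. For each $(r,n)\in\mathcal P$, put $m=p_r-C_n$ and create a type of mass $1/m$ with
$$U_1=2p_{r-1},\qquad U_i=C_{\min(i,r)}+m+3p_{r-1}\quad(i\ge2).$$
Orders below $r$ give him $M_1$ and rent less than $2p_{r-1}$. Orders above $r$ cost more than $U_N$. Since $U_{n-1}<p_r<U_n$, order $r$ is viable, with rent $3p_{r-1}$ and margin $m$. Hence $\mathbb E\,G=2N-3$.

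Now take any list under complete information. Since $p_{r-1}=O(m/K)$, sales of $M_1$ earn $O(1/K)$ in total. A sale of a model above the buyer's $r$ makes a loss.

Among the types who buy one of their models $M_2,\dots,M_r$, take the one with least $m$. He pays a markup of at most $m(1+O(1/K))$. Types with larger $m$ have weakly larger $r$, and their $U_i-C_i$ is constant over $2\le i\le r$. Those who buy in that range therefore pay no larger markup than he does. So $0<\Pi^{\rm CI}\le1+O(1/K)$. ∎

### C. Proof of Theorem 2

**Part (a).** We first make a nearly optimal benchmark list generic. Raising every price below cost to cost does not reduce profit. Next replace each markup $m_n=p_n-C_n$ by $(1-\eta)m_n+\eta^2\xi_n$, with small $\eta>0$ and $\xi\in(0,1)^N$. If a buyer switches from option $n$ to option $j$, adding his two optimality inequalities gives $m_j\ge m_n-\eta$, where leaving has markup zero. The loss of profit is thus $O(\eta)$.

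For almost every $\xi$, the new list is generic and benchmark choices are almost surely unique. It is strictly increasing and has positive markups. Denote it again by $p$, and its markups by $m_n$.

Consider a buyer who chooses $M_n$ under complete information. Call him *trapped* if $n\ge2$ and $U_{n-1}>p_n$. Apply Proposition 4, closing the orders priced above $U_1$ for trapped buyers with $n=2$, and closing nothing else. For $2\le j\le N$, define
$$q_j=2p_j-p_{j-1},\qquad z_j=\min_{k\ge j}q_k\in[p_j,q_j].$$
We claim that
$$G(U)+\frac12\sum_{j=2}^Ng(U,z_j)\ge m_n.\tag{6}$$

If the buyer is not trapped, order $n$ is viable with rent $U_n-p_n$. Any other viable order $r$ has rent at most $U_r-p_r<U_n-p_n$. Hence $G(U)=m_n$.

If he is trapped, then $U_n>U_{n-1}+p_n-p_{n-1}>q_n$. So $g(U,z)\ge z-C_n$ for every $z\le q_n$. There are three cases.

1. If $z_n<q_n$, then $n<N$ and $z_{n+1}=z_n\ge p_n$. Terms $n$ and $n+1$ give (6).
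2. If $z_n=q_n$ and $n\ge3$, then $p_{n-1}\le z_{n-1}\le q_n$. Terms $n-1$ and $n$ contribute at least $(p_{n-1}+q_n)/2-C_n=m_n$.
3. If $z_n=q_n$ and $n=2$, he places order 1. Then $G(U)=m_1\ge(p_1-C_2)/2$, and adding $(q_2-C_2)/2$ gives $m_2$.

Take expectations in (6). By Proposition 4 and (2), the benchmark profit of the list is at most $\big(1+\frac{N-1}2\big)\Pi^*$. That profit can be made arbitrarily close to $\Pi^{\rm CI}$. ∎

**Part (b).** Put $x_k=K^k$, $V_1=x_1$ and $V_k=V_{k-1}+2x_k$. Type $k\in\{1,\dots,N\}$ has mass $w_k=2/V_k$ and utilities
$$U_i=V_k-x_k+x_{\min(i,k)}.\tag{7}$$
Thus $w_1x_1=2$, and $w_kx_k=1-O(1/K)$ for $k\ge2$. Under complete information with prices $x_n$, type $k$ buys $M_k$. Hence $\Pi^{\rm CI}\ge N+1-O(1/K)$.

Now fix any $T$, $c$, list and equilibrium. Let $k$ be the least type with $V_k\ge p_1$. If there is none, nobody orders. Types below $k$ do not order, and type $k$ contributes at most $w_kV_k=2$.

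A type $j>k$ can secure
$$U_1-p_1\ge V_j-x_j+x_1-V_{j-1}=x_j+x_1\tag{8}$$
by placing order 1. An order priced above $U_1$ gives him at most $U_N-U_1=x_j-x_1$. Any other order delivers $M_1$, by Proposition 1(c). He therefore pays $p_1\le V_k$ and contributes at most $w_jV_k=O(1/K)$. Thus $\Pi(T,c)\le2+O(1/K)$. ∎

### D. Proof of Theorem 3

**Part (a).** Consider an order $r$ placed by a positive mass of buyers, and let $h$ be the top of the seller's support there. The proof of Proposition 1(a) shows that these buyers have $U_h\ge p_r$. Her payoff from this order equals her payoff from delivering $M_h$, which is at most
$$(p_r-C_h)^+\Pr[U_h\ge p_r]\le\mathbb E\,g(U,p_r)\le\Pi^*.$$
Sum over the $N$ orders. ∎

**Part (b).** Fix a small $\eta\in(0,1/4)$, then take $K$ large and $\sigma=1/K$. Start from market (7) and multiply the mass of type $N$ by $1+\eta$. For each $k\ge2$, add a mass of *testers* equal to $1/K$ times the mass of type $k$, with $U_i=x_k\mathbf 1\{i\ge k\}$. The testers' total value is $O(1/K)$.

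*With OIP.* Post $p_k=x_k-k$, and let type $k$ and its testers place order $k$. Type $k$ has $U_1>p_k$ and accepts without testing. For $k\ge2$, apply Proposition 2 to the testers, with $n=r=k$ and $\varphi=1/(K+1)$. Its condition reads $\varphi(p_k-C_1)>C_k-C_1$, which holds for large $K$.

Type $k$ then earns $V_k-x_k+k-o(1)$. An order $j<k$ gives him at most $V_k-x_k+j$, and an order $j>k$ costs more than $V_k$. A tester earns $k-o(1)$ at order $k$ and a negative payoff at any other order. So this is an equilibrium, and $\Pi^{\rm OIP}(T,c)\ge N+1-O(1/K)$ for large $T$ and small $c$.

*Without OIP.* If $p_1\le V_{N-1}$, the proof of Theorem 2(b) bounds the seller's payoff by $2+O(1/K)$. If $p_1>V_{N-1}$, only type $N$ and testers can order. In that case, in either regime,
$$\text{seller's payoff}+\text{buyers' total payoff}\le2(1+\eta)+O(1/K).\tag{9}$$
Taking $q=V_N$ in (2) gives $\Pi^*\ge2(1+\eta)-O(1/K)$. Hence $\Pi(T,c)=2(1+\eta)+O(1/K)$ for large $T$ and small $c$, which proves the first claim.

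*The buyers.* Without OIP, an outcome within $\sigma$ of the supremum must have $p_1>V_{N-1}$. By (9), it leaves the buyers $O(1/K)$. With OIP, such an outcome pays the seller more than (9) allows, so $p_1\le V_{N-1}$. By (8), type $N$ alone then receives at least $1-O(1/K)$ in total. ∎

### E. Proof of Theorem 4

**Part (a).**

*Step 1: bounding benchmark markups.* Put $u_0=C_0=0$. Let $\gamma(y)$ be the slope of the greatest convex minorant of the points $(u_n,C_n)$. Then
$$S(t):=\max_{0\le n\le N}(tu_n-C_n)=\int_0^{u_N}(t-\gamma(y))^+\,dy.$$
Since $\gamma$ is nondecreasing,
$$S(t)\ge y\,(t-\gamma(y))\qquad(0<y<u_N).\tag{10}$$

Fix a benchmark list. The quality $Q(t)\in\{u_0,\dots,u_N\}$ chosen by type $t$ is nondecreasing. Let $a(y)=\inf\{t:Q(t)\ge y\}$. By the payment identity [12], type $t$ pays
$$tQ(t)-\int_0^tQ=\int_0^{Q(t)}a(y)\,dy.$$
His model costs at least $\int_0^{Q(t)}\gamma$, so his markup is at most
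$$R(t):=\int_{\{y:\,a(y)\le t\}}(a(y)-\gamma(y))^+\,dy.$$
The function $R$ is nondecreasing, and $R\le S$.

For $i\in\mathbb Z$, define $\tau_i$ by $S(\tau_i)=2^i$. Let $e_i$ be an index attaining the maximum in $S(\tau_i)$, and put $y_i=u_{e_i}$. Both are nondecreasing in $i$. Define
$$\ell_i(t)=ty_i-C_{e_i}=2^i+(t-\tau_i)y_i\le S(t),\qquad \lambda_i=\frac{R(\tau_{i+1})}{2^{i+1}}\le1.$$
*Class $i$* consists of the types in $[\tau_i,\tau_{i+1})$. Fix a finite set $I$ of classes. Say that $j\in I$ *blocks* $i$ if $j<i$ and $\ell_j(\tau_{i+1})\ge2^i/(4N)$.

*Step 2: the blockers of a class have small total weight.* We show that
$$\sum_{j\text{ blocks }i}\lambda_j\le L:=4\log_2(16N).\tag{11}$$
Let $j$ be the least blocker of $i$. It suffices to bound $\sum_{k=j}^i2^{-k}R(\tau_k)$. Let $J$ be the largest index in $[j,i]$ with $y_J\le16Ny_j$.

Put $\bar a(y)=\max\{a(y),\tau_j\}$. Exchanging the sum and the integral, and summing a geometric series, gives
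$$\sum_{k=j}^J2^{-k}R(\tau_k)\le2\int_{\{\bar a\le\tau_J\}}\frac{(\bar a(y)-\gamma(y))^+}{S(\bar a(y))}\,dy.$$
We split the integral into three ranges.

- For $y>y_J$, the integrand vanishes because $\gamma(y)\ge\tau_J$.
- For $y_j<y\le y_J$, it is at most $1/y$ by (10). This range contributes at most $\ln(16N)$.
- For $y\le y_j$, use $S(\bar a)\ge2^j+(\bar a-\tau_j)y_j$. The integrand is at most $1/y_j+2^{-j}(\tau_j-\gamma(y))^+$, so this range contributes at most 2.

The terms up to $J$ therefore sum to at most $4+2\ln(16N)$.

If $J<i$, put $k=J+1$. Then $2^{i+1}\ge\ell_k(\tau_{i+1})\ge16Ny_j(\tau_{i+1}-\tau_k)$. Since $j$ blocks $i$,
$$\frac{2^i}{4N}\le\ell_j(\tau_k)+y_j(\tau_{i+1}-\tau_k)\le2^k+\frac{2^i}{8N}.$$
Hence $2^{i-k}\le8N$. At most $\log_2(16N)$ terms remain, each at most one. This proves (11).

*Step 3: a random list.* Keep each $i\in I$ independently with probability $\lambda_i/(2L)$. Independently draw $q_i$ uniformly from $(C_{e_i}+2^{i-1},\,C_{e_i}+2^i)$. These numbers increase with $i$. Set
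$$p_r=\min\{q_i:i\text{ is kept and }e_i\ge r\},$$
using a fixed price above all utilities and all possible $q_i$ when the set is empty. The list is nondecreasing and almost surely generic. We close no order.

Fix a type $t$ in class $i\in I$, and consider three independent events.

1. Class $i$ is kept. This has probability $\lambda_i/(2L)$.
2. No blocker of $i$ is kept. By (11), this has probability at least $1/2$.
3. No $n$ has $0\le tu_n-q_i\le2^i/(4N)$. The excluded values of $q_i$ have total length at most $2^{i-2}$, so this also has probability at least $1/2$.

Suppose all three occur. A kept $j<i$ must have $e_j<e_i$, since otherwise $\ell_j=\ell_i$ and $j$ would block $i$. Therefore $p_{e_i}=q_i$. Since $ty_i>q_i>C_{e_i}$, order $e_i$ is viable, and its rent exceeds $2^i/(4N)$.

An order priced $q_j$ delivers a model of index at most $e_j$. If $j<i$, its rent is thus at most $\ell_j(\tau_{i+1})<2^i/(4N)$. The buyer consequently pays some $q_j$ with $j\ge i$, at a margin of at least $q_j-C_{e_j}\ge2^{i-1}$.

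Averaged over the random list, his value of $G$ is at least
$$\frac{\lambda_i}{8L}\,2^{i-1}=\frac{R(\tau_{i+1})}{32L}\ge\frac{R(t)}{32L}.$$
Apply Proposition 4 to each realized list, average, and let $I$ increase to $\mathbb Z$. Types in no class have $R=S=0$. Hence $\Pi^*\ge\mathbb ER(t)/(32L)$, and $\mathbb ER(t)$ is at least the profit of the arbitrary benchmark list. ∎

**Part (b).** Take $u_n=n+1$ and $C_n=K^{2n-1}$. For $1\le k\le N$, type $t_k=K^{2k}$ has mass $1/((k+1)t_k)$.

Under complete information, post $p_1=2t_1$ and $p_n=p_{n-1}+t_n$. Type $k$ buys $M_k$, so
$$\Pi^{\rm CI}\ge H_{N+1}-\tfrac12-O(1/K),$$
where $H_n$ is the $n$th harmonic number. Note that $H_{N+1}-\frac12>\ln(N+1)$.

Under information asymmetry, each type $k$ contributes at most one, because models above $k$ cost more than they are worth to him. Fix a list, and let $k$ be the least type with $(N+1)t_k\ge p_1$. Lower types do not order, and if there is no such $k$, nobody does.

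A type $j>k$ secures $2t_j-p_1>t_j$ from order 1. All his utility increments equal $t_j$. By Proposition 3 with $b_0=t_j$, once $T$ is large, no order priced above $U_1$ gives him more than $t_j$. Every other order delivers $M_1$, so he pays $p_1$ and contributes $O(1/K)$.

Thus $\Pi(T,c)\le1+O(1/K)$ for all large $T$ and all $c$. Taking $K$ large completes the proof. ∎

## References

[1] X. Li, J. Huang, K. Yang, and C. Fan, "Machine learning model trading with verification under information asymmetry," arXiv:2601.07510, 2026.

[2] N. Ananthakrishnan, A. Fallah, and M. I. Jordan, "Signaling in data markets via free samples," arXiv:2602.16919, 2026.

[3] Y. Hu, M. J. Wainwright, and S. Bates, "Buying data of unknown quality: Statistical information procurement auctions," arXiv:2604.08821, 2026.

[4] Y.-F. Fong, "When do experts cheat and whom do they target?" *RAND Journal of Economics*, vol. 36, 2005.

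[5] Y.-S. Chan and H. Leland, "Prices and qualities in markets with costly information," *Review of Economic Studies*, vol. 49, 1982.

[6] M. Mussa and S. Rosen, "Monopoly and product quality," *Journal of Economic Theory*, vol. 18, 1978.

[7] D. A. Malueg and C. M. Snyder, "Bounding the relative profitability of price discrimination," *International Journal of Industrial Organization*, vol. 24, 2006.

[8] D. Bergemann, F. Castro, and G. Weintraub, "Third-degree price discrimination versus uniform pricing," *Games and Economic Behavior*, vol. 131, 2022.

[9] N. Durvasula and T. Roughgarden, "The price of anarchy in markets for lemons," arXiv:2611.14858, 2026.

[10] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry, "On profit-maximizing envy-free pricing," in *Proc. SODA*, 2005.

[11] M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour, "Reducing mechanism design to algorithm design via machine learning," *Journal of Computer and System Sciences*, vol. 74, 2008.

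[12] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[13] J. P. Johnson and D. P. Myatt, "Multiproduct quality competition: Fighting brands and product line pruning," *American Economic Review*, vol. 93, 2003.
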